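# A Short Consistency Proof for a Principal-Agent Estimator with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When effort is hidden, the dependence of output on effort must be inferred from contracts and outcomes alone. Kaynar and Siddiq (2023) propose an estimator for this problem. Their main theorem states that, for independent data and a compact parameter set on which every action is induced with positive probability, the estimator is consistent if and only if an identifiability condition holds. We give a short proof of the "if" direction under the same assumptions, and strengthen its conclusion to almost sure convergence of all solutions with a vanishing optimality tolerance. The proof takes a single weak limit of the joint empirical distribution of contracts, outcomes, and imputed actions. We also show that the "only if" direction is false as stated, using an example with two actions, two outcomes, and a nonconvex compact parameter set. It becomes true when consistency is required of all solutions within a tolerance that is not $o(n^{-1/2})$, where $n$ is the sample size. For general compact parameter sets, this threshold is sharp.

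## 1. Introduction

An employer who offers performance pay observes the contract and the worker's output, but not the effort that connects them. In the model of Grossman and Hart (1983), the connection is a matrix whose rows are the outcome distributions of the available actions. Kaynar and Siddiq (2023), henceforth KS, estimate this matrix by imputation. A candidate matrix assigns a best response to each observed contract, and the candidate is scored by how closely its rows match the outcome frequencies of the imputed actions. Theorem 1 of KS states that minimizing this score is consistent exactly when an identifiability condition holds.

The obstacle to a proof is that best responses jump as the candidate varies, so the loss is discontinuous. We avoid the obstacle by recording the imputed action as a third coordinate of each observation. Optimality of the actions and agreement with the outcome frequencies then both say that certain *continuous* functions have mean zero, and such statements survive weak limits. Best responses need to be examined at only one parameter, the limit. The argument uses no semicontinuity lemma, uniform law of large numbers, covering of the parameter set, or general consistency theorem.

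This proves the sufficiency half of the KS theorem in full, with almost sure convergence in place of convergence in probability. We do not prove the necessity half as printed, because it is false for general compact parameter sets. We give a counterexample, and we prove necessity for solutions computed to any vanishing tolerance that is not $o(n^{-1/2})$. The same counterexample rules out every smaller tolerance. Its parameter set is not convex, and we do not settle necessity for exact solutions over general convex sets.

Section 2 sets up the estimator and states the theorem, Section 3 presents the counterexample, and Section 4 concludes. Complete proofs appear in the companion that follows the references.

### 1.1. Related Literature

The only earlier proof of the theorem that we know is that of KS. They show that the sample loss is lower semicontinuous (their Lemma EC.2) and compute its pointwise limit (their Lemma EC.3). They then invoke the consistency theorem of Wald (1949), in the form given by van der Vaart (2000, Theorem 5.14). That theorem concerns criteria that are sample averages. The KS loss is not one, so passing from pointwise limits to minimizers requires a further argument, which our proof supplies directly.

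General methods offer other routes. One is to establish uniform convergence to a continuous limit (Newey and McFadden 1994). Another is to cover the parameter set by small neighborhoods, as in Wald's proof and the short proof of Chafaï and Concordet (2007). In the present model, either route has to control the changing best responses over whole sets of parameters. Aswani et al. (2018) prove related consistency results for agents who solve convex programs.

The device we use comes from game theory. Milgrom and Weber (1985) represent a strategy as a joint distribution of types and actions, which makes weak compactness available. We apply their idea to imputed actions. Characterizing limits by optimality together with fit to the data is also familiar from models of learning (Esponda and Pouzo 2016).

The distinction between exact and approximate solutions has precedents as well. Brand and Hendrey (2019) characterize the discrete problems in which all approximate maximum likelihood estimators are consistent. Brunel (2025) notes that a population minimizer need not be approached by any exact sample minimizer. This is the phenomenon behind our counterexample.

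### 1.2. Notation

The $a$th row of a matrix $\boldsymbol\pi$ is $\boldsymbol\pi_a$, and $\|\boldsymbol\pi\|_1=\sum_{a,j}|\pi_{aj}|$. Indicators are written $\mathbb I\{\cdot\}$. For probability measures on a compact metric space, weak convergence $\mu_n\Rightarrow\mu$ means that $\int\phi\,d\mu_n\to\int\phi\,d\mu$ for every continuous $\phi$. Finite sets carry the discrete topology.

## 2. Estimator

We recall the model (Section 2.1) and the estimator (Section 2.2) of KS, and then state our main result (Section 2.3).

### 2.1. Agent Model and Data

There are $m$ actions, indexed by $A$, and $d$ outcomes, indexed by $J$. Action $a$ has a known cost $c_a\ge0$ and yields outcome $j$ with probability $\pi_{aj}$. The matrix $\boldsymbol\pi$ belongs to a compact set $\Pi$ of $m\times d$ matrices whose rows are probability vectors. A contract $\mathbf r$ pays $r_j$ for outcome $j$ and lies in a bounded set $R\subseteq\mathbb R^d_+$. The agent's utility, the set of best responses, and the set of contracts that induce action $a$ are

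$$
u_a(\mathbf r,\boldsymbol\pi)=\sum_{j\in J}\pi_{aj}r_j-c_a,\qquad
A(\mathbf r,\boldsymbol\pi)=\operatorname*{argmax}_{a\in A}u_a(\mathbf r,\boldsymbol\pi),\qquad
R_a(\boldsymbol\pi)=\{\mathbf r\in R\mid a\in A(\mathbf r,\boldsymbol\pi)\}.
$$

The data consist of contracts and outcomes $(\mathbf r^i,\xi^i)$, $i=1,\dots,n$, generated under an unknown $\boldsymbol\pi^0\in\Pi$.

### 2.2. Loss Function and Estimates

A *labeling* $\mathbf x\in A^n$ is *admissible* for $\boldsymbol\pi$ if $x^i\in A(\mathbf r^i,\boldsymbol\pi)$ for all $i$. Given a labeling, let $n_a$ be the number of observations labeled $a$, and let $\omega_{aj}$ be the fraction of these with outcome $j$.[1] The loss is

$$
L_n(\boldsymbol\pi)=\min\big\{\|\boldsymbol\pi-\boldsymbol\omega\|_1 \;\big|\; \mathbf x\text{ is admissible for }\boldsymbol\pi\big\}. \tag{1}
$$

For a deterministic tolerance $\varepsilon_n\ge0$, the set of solutions is[2]

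$$
\hat\Pi_n=\Big\{\boldsymbol\pi\in\Pi\;\Big|\;L_n(\boldsymbol\pi)\le\min_{\Pi}L_n+\varepsilon_n\Big\}. \tag{2}
$$

An *estimate* is a selection $\hat{\boldsymbol\pi}_n\in\hat\Pi_n$. The estimator that KS call PA is the case $\varepsilon_n=0$.

### 2.3. Statistical Consistency

We work under the two assumptions of KS.

**Assumption 1 (Data).** *The observations are independent copies of a pair $(\mathbf r,\xi)$ such that* (i) *its support is $R\times J$;* (ii) *$\mathbf r$ has a continuous density;* (iii) *$\Pr(\mathbf r\in R_a(\boldsymbol\pi))>0$ for every $a\in A$ and $\boldsymbol\pi\in\Pi$; and* (iv) *given a contract in $R_a(\boldsymbol\pi^0)$, the outcome has distribution $\boldsymbol\pi^0_a$.*

For $\boldsymbol\pi\in\Pi$, define the matrix $W(\boldsymbol\pi)$ by

$$
W_{aj}(\boldsymbol\pi)=\Pr\big(\xi=j\mid\mathbf r\in R_a(\boldsymbol\pi)\big). \tag{3}
$$

Part (iv) gives $W(\boldsymbol\pi^0)=\boldsymbol\pi^0$.

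**Assumption 2 (Identifiability).** *The only fixed point of $W$ in $\Pi$ is $\boldsymbol\pi^0$.*

KS state this condition with (3) expanded by total probability as $\sum_b\pi^0_{bj}\Pr(\mathbf r\in R_b(\boldsymbol\pi^0)\mid\mathbf r\in R_a(\boldsymbol\pi))$.[3]

**Theorem 1.** *Suppose that Assumption 1 holds and $\varepsilon_n\to0$.*

(i) *If Assumption 2 holds, then with probability one every sequence $\hat{\boldsymbol\pi}_n\in\hat\Pi_n$ converges to $\boldsymbol\pi^0$. In particular, PA is consistent.*

(ii) *If Assumption 2 fails and $\limsup_n\sqrt n\,\varepsilon_n>0$, then there is a $\tilde{\boldsymbol\pi}\ne\boldsymbol\pi^0$ such that $\Pr(\tilde{\boldsymbol\pi}\in\hat\Pi_n)$ does not tend to zero.*

In case (ii), a rule that returns $\tilde{\boldsymbol\pi}$ whenever it is a solution is inconsistent. For the tolerances in (ii), therefore, all sequences of estimates are consistent if and only if Assumption 2 holds. The proof uses neither Assumption 1(i) nor the continuity of the density.

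For computation, KS replace $L_n$ by a proxy loss $Z_n$, obtained by weighting the $(a,j)$ term in (1) by $n_a/n$. They treat its consistency by a separate concentration argument (their Proposition 1). Theorem 1 holds for $Z_n$ with the same proof.

## 3. A Counterexample to Necessity for Exact Solutions

KS infer inconsistency from the existence of a second zero of the limiting loss. However, the sample loss may vanish at different rates near the two zeros, and exact minimization can then tell them apart.

**Proposition 1.** *There is an instance with $m=d=2$ and a compact, nonconvex $\Pi$ with the following properties.*

(i) *Assumption 1 holds for every $\boldsymbol\pi^0\in\Pi$.*

(ii) *Assumption 2 fails for one $\boldsymbol\pi^0\in\Pi$.*

(iii) *If $\sqrt n\,\varepsilon_n\to0$, then for every $\boldsymbol\pi^0\in\Pi$, every sequence of estimates converges to $\boldsymbol\pi^0$ in probability.*

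Taking $\varepsilon_n=0$ refutes the "only if" direction of the KS theorem, whether it is read for one true parameter at a time or for all of them together. Proposition 1 also shows that the condition on $\varepsilon_n$ in Theorem 1(ii) cannot be weakened.

KS allow any compact $\Pi$, but suggest thinking of the full product of simplices. In that special case their equivalence, read over all $\boldsymbol\pi^0$, holds for a degenerate reason. Assumption 1(iii), applied to a matrix with identical rows, forces all costs to be equal. If $m,d\ge2$, exchanging two distinct rows of a true parameter then produces a second fixed point of $W$ that generates the same data distribution. Assumption 2 fails and no estimator is consistent at both parameters, so both sides of the equivalence are false. If $m=1$ or $d=1$, Assumption 2 is automatic and Theorem 1(i) applies.

## 4. Conclusion

Consistency of the KS estimator rests on two facts: fixed points of $W$ have vanishing loss, and limits of parameters with vanishing loss are fixed points of $W$. The first is the law of large numbers. The second follows from weak compactness once the imputed actions are kept in the empirical distribution. Identifiability is therefore sufficient for consistency. Over general compact parameter sets, it is necessary for the consistency of all solutions precisely when the vanishing tolerance is not $o(n^{-1/2})$. It would be interesting to know whether necessity for exact solutions can be recovered on the polyhedral parameter sets that KS use in computation.

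## Endnotes

[1] KS leave $\omega_{aj}$ undefined when $n_a=0$. We set it to zero. The convergence arguments do not depend on this choice.

[2] The minimum over $\Pi$ is attained. There are finitely many labelings, each is admissible on a closed subset of $\Pi$, and for a fixed labeling the objective is continuous.

[3] The expansion treats the regions $R_b(\boldsymbol\pi^0)$ as disjoint up to null sets, as KS do in their proof. This is automatic unless two actions share both their cost and their row of $\boldsymbol\pi^0$. Formula (3) covers that case too, by counting the common region once.

---

# Companion: Proofs

## EC.1. Proof of Theorem 1

We use two standard facts about a compact metric space. First, every sequence of probability measures on it has a weakly convergent subsequence (Billingsley 1999, Theorem 5.1). Second, the empirical distributions of an i.i.d. sample converge weakly to the sampling distribution almost surely (Varadarajan 1958). The second fact is the strong law of large numbers applied to a countable dense set of continuous functions.

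Define the *regret* and the *residuals* by

$$
h^{\boldsymbol\pi}(\mathbf r,\xi,x)=\max_{b\in A}u_b(\mathbf r,\boldsymbol\pi)-u_x(\mathbf r,\boldsymbol\pi),\qquad
g^{\boldsymbol\pi}_{aj}(\mathbf r,\xi,x)=\mathbb I\{x=a\}\big(\mathbb I\{\xi=j\}-\pi_{aj}\big).
$$

These are continuous functions on the compact space $K=\bar R\times J\times A$, where $\bar R$ is the closure of $R$. Since $R$ is bounded, they depend continuously on $\boldsymbol\pi$ in the supremum norm. For every labeling,

$$
\frac1n\sum_{i=1}^n g^{\boldsymbol\pi}_{aj}(\mathbf r^i,\xi^i,x^i)=\frac{n_a}{n}\,(\omega_{aj}-\pi_{aj}). \tag{EC.1}
$$

For a fixed $\boldsymbol\pi$, let $[a]$ be the set of actions with the same row and cost as $a$. When costs are distinct, $[a]=\{a\}$. Two different affine functions agree only on a Lebesgue null set, and $\mathbf r$ has a density. Hence, almost surely,

$$
A(\mathbf r,\boldsymbol\pi)=[a]\quad\text{for every }a\in A(\mathbf r,\boldsymbol\pi). \tag{EC.2}
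$$

**Step 1: If $W(\boldsymbol\pi)=\boldsymbol\pi$, then $L_n(\boldsymbol\pi)\to0$ almost surely.** Draw each $x^i$ uniformly from $A(\mathbf r^i,\boldsymbol\pi)$, using independent auxiliary randomness. This labeling is admissible, and the triples $(\mathbf r^i,\xi^i,x^i)$ are i.i.d. By (EC.2),

$$
\Pr(x^i=a,\ \xi^i=j)=\Pr(\mathbf r\in R_a(\boldsymbol\pi),\ \xi=j)\,\big/\,|[a]|.
$$

Thus $\Pr(x^i=a)>0$ and $\Pr(\xi^i=j\mid x^i=a)=W_{aj}(\boldsymbol\pi)=\pi_{aj}$. The strong law gives $L_n(\boldsymbol\pi)\le\|\boldsymbol\omega-\boldsymbol\pi\|_1\to0$.

**Step 2: Almost surely, whenever $L_n(\hat{\boldsymbol\pi}_n)\to0$, every limit point of $\hat{\boldsymbol\pi}_n$ is a fixed point of $W$.** Fix a data sequence whose empirical distributions converge weakly to the law of $(\mathbf r,\xi)$. Suppose that $L_n(\hat{\boldsymbol\pi}_n)\to0$, and let $\boldsymbol\pi\in\Pi$ be a limit point. For each $n$, take a labeling that attains $L_n(\hat{\boldsymbol\pi}_n)$, and let $\mu_n$ be the empirical distribution on $K$ of the resulting triples $(\mathbf r^i,\xi^i,x^i)$.

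Pass to a subsequence along which $\hat{\boldsymbol\pi}_n\to\boldsymbol\pi$ and $\mu_n\Rightarrow\mu$. The $(\mathbf r,\xi)$-marginal of $\mu$ is the law of the data. The integrands below are continuous and converge uniformly, so admissibility and (EC.1) give, respectively,

$$
\int h^{\boldsymbol\pi}d\mu=\lim\int h^{\hat{\boldsymbol\pi}_n}d\mu_n=0,\qquad
\Big|\int g^{\boldsymbol\pi}_{bj}\,d\mu\Big|=\lim\Big|\int g^{\hat{\boldsymbol\pi}_n}_{bj}d\mu_n\Big|\le\lim L_n(\hat{\boldsymbol\pi}_n)=0 \tag{EC.3}
$$

for all $b$ and $j$. Since $h^{\boldsymbol\pi}\ge0$, the first equation says that $x\in A(\mathbf r,\boldsymbol\pi)$ almost surely under $\mu$. By (EC.2), the events $\{x\in[a]\}$ and $\{\mathbf r\in R_a(\boldsymbol\pi)\}$ then agree up to a $\mu$-null set. Summing the residuals over $b\in[a]$ yields

$$
0=\sum_{b\in[a]}\int g^{\boldsymbol\pi}_{bj}\,d\mu=\Pr(\mathbf r\in R_a(\boldsymbol\pi),\ \xi=j)-\pi_{aj}\Pr(\mathbf r\in R_a(\boldsymbol\pi)).
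$$

By Assumption 1(iii), this says that $W(\boldsymbol\pi)=\boldsymbol\pi$.

**Part (i).** By Step 1, almost surely $L_n(\hat{\boldsymbol\pi}_n)\le L_n(\boldsymbol\pi^0)+\varepsilon_n\to0$ for every sequence $\hat{\boldsymbol\pi}_n\in\hat\Pi_n$. By Step 2 and Assumption 2, the only possible limit point is $\boldsymbol\pi^0$. Since $\Pi$ is compact, $\hat{\boldsymbol\pi}_n\to\boldsymbol\pi^0$.

**Part (ii).** Let $\tilde{\boldsymbol\pi}\ne\boldsymbol\pi^0$ be a fixed point of $W$, and label the data for $\tilde{\boldsymbol\pi}$ as in Step 1. The summands in (EC.1) are then i.i.d., bounded, and centered, and each $n_a/n$ has a positive limit. By the central limit theorem, $\sqrt n(\boldsymbol\omega-\tilde{\boldsymbol\pi})$ converges in law to a centered Gaussian matrix $G$. Choose $t>0$ such that $\sqrt n\,\varepsilon_n\ge t$ for infinitely many $n$. Along those $n$,

$$
\liminf\Pr(\tilde{\boldsymbol\pi}\in\hat\Pi_n)\ \ge\ \liminf\Pr\big(\sqrt n\,\|\boldsymbol\omega-\tilde{\boldsymbol\pi}\|_1<t\big)\ \ge\ \Pr(\|G\|_1<t)\ >\ 0.
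$$

The last inequality holds because a centered Gaussian law, degenerate or not, gives positive mass to every open ball around the origin. $\square$

The proof also applies to the proxy loss. Step 1 and part (ii) carry over because $Z_n\le L_n$. In Step 2, choose a labeling that attains $Z_n(\hat{\boldsymbol\pi}_n)$, and (EC.1) gives (EC.3) with $Z_n$ in place of $L_n$.

## EC.2. Proof of Proposition 1

**Step 1: The instance.** Identify a parameter with the pair $(p,q)=(\pi_{12},\pi_{22})$, the probabilities of outcome 2 under the two actions. Set $\mathbf c=(0,12)$ and

$$
\Pi=B\cup\{\tilde{\boldsymbol\pi}\},\qquad B=[0.15,0.25]\times[0.75,0.85],\qquad\tilde{\boldsymbol\pi}=(0.5,0.8).
$$

Let $R$ be the union of the squares

$$
S_1=[0,1]\times[10,11],\qquad S_2=[0,1]\times[30,31],\qquad S_3=[0,1]\times[50,51].
$$

Give $\mathbf r$ a continuous density that is positive on the interiors of the squares, vanishes elsewhere, and assigns mass $1/3$ to each. Outcomes are drawn as in Assumption 1(iv).

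We have $u_2-u_1=(q-p)(r_2-r_1)-12$. On the three squares, $r_2-r_1$ lies in $[9,11]$, $[29,31]$, and $[49,51]$, respectively. Moreover, $q-p\in[0.5,0.7]$ on $B$, and $q-p=0.3$ at $\tilde{\boldsymbol\pi}$. The best responses are therefore unique and are as follows.

| Parameter | $S_1$ | $S_2$ | $S_3$ |
|---|---|---|---|
| Any $\boldsymbol\pi\in B$ | 1 | 2 | 2 |
| $\tilde{\boldsymbol\pi}$ | 1 | 1 | 2 |

Every parameter induces both actions with positive probability, and all its entries are positive. Thus Assumption 1 holds for every $\boldsymbol\pi^0\in\Pi$, which proves (i).

**Step 2: Fixed points.** If $\boldsymbol\pi^0=\tilde{\boldsymbol\pi}$, then $W$ equals $(0.5,0.65)\notin B$ throughout $B$, so Assumption 2 holds. If $\boldsymbol\pi^0=(p,q)\in B$, then $W$ equals $(p,q)$ throughout $B$, while

$$
W(\tilde{\boldsymbol\pi})=\Big(\frac{p+q}{2},\ q\Big).
$$

This equals $\tilde{\boldsymbol\pi}$ exactly when $(p,q)=(0.2,0.8)$. Assumption 2 therefore fails at this true parameter and at no other, which proves (ii).

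**Step 3: Consistency.** By Theorem 1(i), only the case $\boldsymbol\pi^0=(0.2,0.8)$ remains. All parameters in $B$ induce the same labeling, and hence the same frequency matrix $\boldsymbol\omega^{(n)}$. Thus $L_n(\boldsymbol\pi)=\|\boldsymbol\pi-\boldsymbol\omega^{(n)}\|_1$ on $B$. By the strong law, $\boldsymbol\omega^{(n)}$ converges to $\boldsymbol\pi^0$, the center of $B$. With probability tending to one, we therefore have $\boldsymbol\omega^{(n)}\in B$ and $\min_\Pi L_n=0$.

On this event, every point of $\hat\Pi_n\cap B$ is within $\varepsilon_n$ of $\boldsymbol\omega^{(n)}$. On the same event, $\tilde{\boldsymbol\pi}\in\hat\Pi_n$ requires

$$
|\bar y_n-0.8|\le L_n(\tilde{\boldsymbol\pi})\le\varepsilon_n,
$$

where $\bar y_n$ is the frequency of outcome 2 among the contracts in $S_3$. By the central limit theorem, $\sqrt n(\bar y_n-0.8)$ converges in law to a centered normal variable with variance $3(0.8)(0.2)>0$. Since $\sqrt n\,\varepsilon_n\to0$, it follows that $\Pr(\tilde{\boldsymbol\pi}\in\hat\Pi_n)\to0$. Every sequence of estimates therefore converges to $\boldsymbol\pi^0$ in probability, which proves (iii). $\square$
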